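\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{dfn}[thm]{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\W{\mathcal{W}}
\newcommand\PP{\mathcal{P}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}

\title{An Exact S-Lemma and the Limits of Semidefinite Relaxation for the Generalized Trust Region Subproblem with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized trust region subproblem (GTRS) with a nonconvex quadratic constraint and additional linear constraints. For one linear constraint we prove an S-lemma that needs no assumption on the quadratic functions. It gives strong duality with a linear-fractional multiplier, an exact reformulation by two convex quadratic functions, and a description of the lifted convex hull by a one-parameter family of semidefinite systems. We then show that no single semidefinite system can replace this family, even approximately. In dimension at least three, whenever a nondegenerate nonconvex constraint boundary crosses another constraint boundary, every semidefinite relaxation of the feasible set, of any size, has an unbounded approximation ratio on strictly convex objectives. Finally, for constraints involving at least three variables, we determine exactly when the GTRS with one linear constraint has an exact semidefinite relaxation. For any number of nondegenerate nonconvex quadratic constraints, we prove that either the Shor relaxation is exact or no semidefinite relaxation is.
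\end{abstract}

\section{Introduction}
We consider the generalized trust region subproblem (GTRS) with an additional linear constraint,
\begin{eqnarray*}
{\rm(P)} &\min& f_1(x):=\tfrac12x^\top Q_1x+b_1^\top x\\
&{\rm s.t.}& f_2(x):=\tfrac12x^\top Q_2x+b_2^\top x+c\le0,\qquad \ell(x):=a^\top x+a_0\ge0,
\end{eqnarray*}
where $Q_1,Q_2$ are arbitrary symmetric $n\times n$ matrices and $a\ne0$. We also consider problems with more constraints.

Without the linear constraint, the problem is well understood. The S-lemma \cite{PT} makes the Shor semidefinite programming (SDP) relaxation exact. Jiang and Li \cite{JL} replaced the SDP by a problem involving just two convex quadratic functions, which led to convex hull results and fast first-order methods \cite{WK,WLK}. They asked whether their reformulation extends to additional linear constraints.

The main exactness results in that direction assume that $f_2$ is convex. Sturm and Zhang \cite{SZ} then obtain an exact SDP for (P) by multiplying the linear constraint with the second-order cone form of the quadratic one. For a ball, this extends to parallel and to non-intersecting cuts \cite{YZ,BA,BY}. Results that allow nonconvex constraints require the constraint boundaries not to cross \cite{YAB,JY,AKW}, or impose further conditions on the data \cite{Huy}, or treat particular planar sets \cite{ZOY}. Valid inequalities modelled on \cite{SZ} are available for nonconvex constraints \cite{JLsoc}. To our knowledge, it was not known whether some family of such inequalities makes the relaxation of (P) exact. On the negative side, Scheiderer \cite{Sch} found the first convex semialgebraic sets with no semidefinite representation, and Bodirsky, Kummer and Thom \cite{BKT} showed that the copositive cones of order at least five are among them. These results do not cover one quadratic and one linear constraint.

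Our first contribution is an exact theory of (P) for nonconvex $f_2$. Under a Slater-type condition, we show that $v({\rm P})\ge\gamma$ if and only if there are $\lambda_1,\lambda_2\ge0$, $\rho>0$ and an affine function $p$ such that
\begin{equation}\label{cert}
f_1+\lambda_1f_2+p\ge\gamma\quad\text{and}\quad f_1+\lambda_2f_2-\rho\,\ell\,p\ge\gamma\qquad\text{on }\R^n.
\end{equation}
So two convex quadratic functions again determine the optimal value. This follows from a new S-lemma (Theorem \ref{slemma}), which also reduces the test $v({\rm P})\ge\gamma$ to two linear matrix inequalities of order $n+1$.

Condition (\ref{cert}) is linear in $f_1$ and in the unknowns once the scalar $\rho$ is fixed. Our second contribution shows that this last nonlinearity cannot be removed, and that the obstruction reaches far beyond (P). Theorem \ref{gap} applies to any set on which a nonconvex smooth boundary piece meets another one, apart from one degenerate configuration. For every semidefinite relaxation of such a set and every $\epsilon>0$, there is a nearest point problem, in some ellipsoidal norm, with optimal value at least $1$ and relaxation bound less than $\epsilon$. Two examples are
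\begin{equation}\label{examples}
\{x\in\R^3:\norm{x}\ge1,\ x_1\ge0\}\qquad\text{and}\qquad\{x\in[0,1]^3: x_3\ge x_1x_2\}.
\end{equation}
The proof uses the factorization criterion of \cite{GPT}, Scheiderer's idea of rescaling at a generic point \cite{Sch,Faw}, and fractional powers as in \cite{BKT}. The new step shows that a relaxation confines the Lagrange multipliers of the slices $\{\ell=t\}$ to a finite dimensional space of functions of $t$, which is impossible.

The paper is organized as follows. Section 2 proves the S-lemma and derives the reformulation and the convex hull. Section 3 proves the gap theorem. Section 4 combines the two to characterize when exact relaxations exist. Section 5 concludes.

\textbf{Notations} We write $v(\cdot)$ for an optimal value. A quadratic form $q$ is identified with its matrix, so that $q(z)=q\bullet zz^\top$, and $q(z,z')$ is its bilinear form. Linear forms are identified with vectors. For $S\subseteq\R^n$, $\PP(S)$ is the cone of quadratic functions nonnegative on $S$. For a cone $Z$ in homogeneous coordinates, $\PP(Z)$ is the cone of quadratic forms nonnegative on $Z$. A set is \emph{semidefinite representable} if it is an affine image of the solution set of a linear matrix inequality. This property is preserved by intersections, sums, closures and dual cones \cite{GN}. We use the S-lemma in the following form: if the form $q$ takes a negative value and the form $f$ is nonnegative on $\{q\le0\}$, then $f+\lambda q\ge0$ for some $\lambda\ge0$.

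\section{Exact reformulation with one linear constraint}
We work in homogeneous coordinates. Let $u_1,u_2$ be linearly independent linear forms on $\R^N$, let $q$ be a quadratic form, and put
\[
H_i=\{u_i=0\},\qquad \W=\{u_1u_2\ge0\},\qquad Z=\W\cap\{q\le0\}.
\]
For problem (P) we take $N=n+1$, $z=(x_0,x)$, and
\begin{equation}\label{hom}
u_1=a^\top x+a_0x_0,\qquad u_2=x_0,\qquad q=\tfrac12x^\top Q_2x+x_0b_2^\top x+cx_0^2.
\end{equation}
The choice $u_2=x_0-u_1$ corresponds to the two parallel constraints $0\le\ell\le1$.

We will use one observation repeatedly. If a quadratic form $h$ is negative at $z$ and $z'$, we can choose the sign of $z'$ so that $h(z,z')\le0$. Then $h$ is negative on the whole segment $[z,z']$. In particular, $\{h<0\}$ is connected as a subset of projective space.

\subsection{An S-lemma with a linear constraint}
\begin{lem}\label{three}
Let $\Phi=(f,g)$ be a pair of quadratic forms. Suppose that $u_1(w)>0$, $u_2(w)>0$, $y_1\in H_2$, $y_2\in H_1$, and that $\Phi(w)+\Phi(y_i)<0$ componentwise for $i=1,2$. Then $\Phi(z)<0$ for some $z\in\W$.
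\end{lem}
\begin{proof}
Suppose not. Add a small positive multiple of $\norm{z}^2$ to both forms. The hypotheses persist, and now
\begin{equation}\label{strict}
\max\{f(z),g(z)\}>0\quad\text{for all }z\in\W\setminus\{0\}.
\end{equation}
We cannot have $\Phi(w)\ge0$, since then $\Phi(y_1)<0$. By (\ref{strict}) and symmetry we may assume $f(w)<0<g(w)$. Then $g(y_i)<0$ for $i=1,2$.

For $\lambda=-f(w)/g(w)$, the form $h=f+\lambda g$ vanishes at $w$ and is negative at $y_1$ and $y_2$. Decrease $\lambda$ slightly, so that $h$ is negative at all three points. By (\ref{strict}), $g$ has no zero on $D=\W\cap\{h<0\}$. Since $g(w)>0>g(y_i)$, no path in $D$ joins $w$ to $\pm y_1$ or $\pm y_2$.

Choose the sign of $y_1$ so that $h<0$ on $[w,y_1]$. We have $u_2\ge0$ on this segment, and the segment is not contained in $D$. So it has a first point $z$ with $u_1(z)=0$, and $[w,z]\subseteq D$. Now choose the sign of $y_2$ so that $h<0$ on $[z,y_2]$. This segment lies in $H_1\subseteq\W$, hence in $D$. We have joined $w$ to $y_2$ in $D$, a contradiction.
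\end{proof}

The next theorem extends Yuan's lemma \cite{Yuan} from $\R^N$ to $\W$.

\begin{thm}\label{slemma}
For any quadratic forms $f,g$, the following two statements are equivalent.
\begin{enumerate}
\item There is no $z\in\W$ with $f(z)<0$ and $g(z)<0$.
\item There are $\alpha_1,\beta_1,\alpha_2,\beta_2\ge0$, not all zero, and a linear form $p$ such that
\begin{equation}\label{lmi}
\alpha_1f+\beta_1g+u_2p\ge0\quad\text{and}\quad\alpha_2f+\beta_2g-u_1p\ge0\qquad\text{on }\R^N.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Suppose (\ref{lmi}) holds. If $f,g<0$ somewhere on $\W$, then, after a perturbation and a change of sign, this happens at a point with $u_1,u_2>0$. Multiplying the two inequalities by $u_1$ and $u_2$ and adding gives
\[
(\alpha_1u_1+\alpha_2u_2)f+(\beta_1u_1+\beta_2u_2)g\ge0
\]
at that point, which is impossible.

Conversely, assume statement 1 and put $\Phi=(f,g)$. We claim that there are no $X_1,X_2\succ0$ with
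\[
\Phi\bullet X_1<0,\qquad\Phi\bullet X_2<0,\qquad X_1u_2=X_2u_1.
\]
Otherwise, set $w=X_1u_2=X_2u_1$. Then $u_2(w)=u_2^\top X_1u_2>0$, and likewise $u_1(w)>0$. The matrix $u_2(w)X_1-ww^\top$ is positive semidefinite and annihilates $u_2$, so it is a sum of matrices $yy^\top$ with $y\in H_2$. By Dines' theorem \cite{Dines}, the image of a linear space under two quadratic forms is a convex cone. Hence some $y_1\in H_2$ satisfies
\[
\Phi(w)+\Phi(y_1)=u_2(w)\,\Phi\bullet X_1<0.
\]
In the same way $X_2$ yields $y_2\in H_1$. Lemma \ref{three} now contradicts statement 1, which proves the claim.

Thus the convex cone $\{(\Phi\bullet X_1,\Phi\bullet X_2,X_1u_2-X_2u_1):X_1,X_2\succ0\}$ is disjoint from $(-\infty,0)^4\times\{0\}$. A separating functional is a nonzero tuple $(\alpha_1,\beta_1,\alpha_2,\beta_2,p)$ with $\alpha_i,\beta_i\ge0$ that satisfies (\ref{lmi}). If all four scalars vanished, (\ref{lmi}) would make $p$ a multiple of both $u_2$ and $u_1$. Then $p=0$, and the tuple would be zero.
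\end{proof}

\begin{cor}\label{normal}
Let $f\in\PP(Z)$. Assume either that $q$ takes negative values on both $H_1$ and $H_2$, or that $f>0$ on $Z\setminus\{0\}$. Then there are $\lambda_1,\lambda_2\ge0$, $\rho>0$ and a linear form $p$ such that
\begin{equation}\label{homcert}
f+\lambda_1q+u_2p\ge0\quad\text{and}\quad f+\lambda_2q-\rho u_1p\ge0\qquad\text{on }\R^N.
\end{equation}
\end{cor}
\begin{proof}
In the first case, apply Theorem \ref{slemma} with $g=q$. Restricting the two inequalities to $H_2$ and $H_1$, respectively, shows that $\alpha_i=0$ implies $\beta_i=0$. In the second case, compactness shows that statement 1 holds with $g=q+\delta f$ for small $\delta>0$. In both cases we obtain (\ref{lmi}) for the pair $(f,q)$, where for each $i$ either $\alpha_i>0$ or $\alpha_i=\beta_i=0$.

If $\alpha_1,\alpha_2>0$, dividing by them gives (\ref{homcert}) with $\rho=\alpha_1/\alpha_2$. Otherwise one inequality in (\ref{lmi}) forces $p$ to be a nonnegative multiple of $u_2$ or of $-u_1$. After scaling, the other reads $f+\lambda q-\mu u_1u_2\ge0$ with $\lambda,\mu\ge0$. Then (\ref{homcert}) holds with $\lambda_1=\lambda_2=\lambda$, $\rho=1$ and $p=\mu(u_2-u_1)$.
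\end{proof}

\subsection{Convex quadratic reformulation and convex hull}
\begin{asmp}\label{slater}
The matrix $Q_2$ has a negative eigenvalue, and $f_2(\bar x)<0=\ell(\bar x)$ for some $\bar x$.
\end{asmp}

\begin{thm}\label{reform}
Under Assumption \ref{slater}, $v({\rm P})\ge\gamma$ if and only if (\ref{cert}) holds for some $\lambda_1,\lambda_2\ge0$, $\rho>0$ and affine $p$. If $v({\rm P})$ is finite, these parameters can be chosen so that $h_1=f_1+\lambda_1f_2+p$ and $h_2=f_1+\lambda_2f_2-\rho\ell p$ are convex and
\[
v({\rm P})=\min\Big\{\min_xh_1(x),\ \min_xh_2(x)\Big\}=\inf_{\ell(x)\ge0}\Big\{f_1(x)+\frac{\rho\lambda_1\ell(x)+\lambda_2}{\rho\ell(x)+1}\,f_2(x)\Big\}.
\]
\end{thm}
\begin{proof}
Let $S$ be the feasible set and use (\ref{hom}). The points of $Z$ with $x_0\ne0$ are the nonzero multiples of $(1,x)$, $x\in S$. A point $(0,d)\in Z$ is a limit of points $(0,d')$ with $d'^\top Q_2d'<0$ and $a^\top d'\ne0$. One of the two rays along such a $d'$ eventually lies in $S$. Hence homogenization identifies $\PP(S)$ with $\PP(Z)$; this step uses only that $Q_2\not\succeq0$. If $v({\rm P})\ge\gamma$, Corollary \ref{normal} applied to $f_1-\gamma$ therefore gives (\ref{cert}).

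Conversely, at a feasible point we have $f_1\ge h_1$ if $p\le0$, and $f_1\ge h_2$ if $p\ge0$. So (\ref{cert}) implies $v({\rm P})\ge\gamma$. For $\gamma=v({\rm P})$ this gives the first equality, and $h_1,h_2$ are convex because they are bounded below. The function in the last infimum equals $(\rho\ell h_1+h_2)/(\rho\ell+1)$. It is at least $\gamma$ where $\ell\ge0$, and at most $f_1$ on $S$.
\end{proof}

For example, consider $\min\{x_1+x_2^2:\ 1-x_1^2-x_2^2+x_3^2\le0,\ x_1\ge0\}$. The ordinary Lagrangian is bounded below only if the quadratic constraint has multiplier zero, so the Lagrangian bound is $0$. The choice $\lambda_1=0$, $\lambda_2=\rho=1$, $p=1-x_1$ gives $h_1=1+x_2^2$ and $h_2=1+x_3^2$. This certifies the optimal value $1$, attained at $(1,0,0)$.

The dual statement describes the lifted convex hull, with no assumption on $q$.

\begin{thm}\label{hull}
We have ${\rm cone}\{zz^\top:z\in Z\}=\bigcap_{\rho>0}\mathcal M_\rho$, where
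\[
\mathcal M_\rho=\{X_1+X_2:\ X_i\succeq0,\ q\bullet X_i\le0\ (i=1,2),\ X_1u_2=\rho X_2u_1\}.
\]
\end{thm}
\begin{proof}
For $z\in Z$, choose $s\in[0,1]$ with $su_2(z)=\rho(1-s)u_1(z)$. Then $X_1=szz^\top$ and $X_2=(1-s)zz^\top$ show that $zz^\top\in\mathcal M_\rho$.

The cone on the left is closed, since it is generated by a compact set of matrices of trace one. If $X$ is not in it, separation and a small perturbation give a form $f$ that is positive on $Z\setminus\{0\}$ with $f\bullet X<0$. Take $\rho$ and $p$ from Corollary \ref{normal}. Every element of $\mathcal M_\rho$ satisfies $f\bullet(X_1+X_2)\ge-p^\top X_1u_2+\rho p^\top X_2u_1=0$. Hence $X\notin\mathcal M_\rho$.
\end{proof}

\section{Unbounded gaps of semidefinite relaxations}
\begin{dfn}
A \emph{semidefinite relaxation} of $S\subseteq\R^n$ is a semidefinite representable set $\mathcal R$ containing $(x,xx^\top)$ for all $x\in S$. Its \emph{bound} for a quadratic function $f$ is the infimum over $(x,X)\in\mathcal R$ of $f$ with $xx^\top$ replaced by $X$. It is \emph{exact} if the bound equals $\inf_Sf$ for every $f$. A \emph{distance objective} is a function $\norm{A(x-x')}^2$ with $A$ nonsingular and $x'\in\R^n$.
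\end{dfn}

This definition covers the Shor relaxation, all its strengthenings by finitely many linear, second-order cone or semidefinite constraints, and every fixed level of the moment hierarchy. The functions with nonnegative bound form a semidefinite representable cone $C\subseteq\PP(S)$. By duality, an exact relaxation exists if and only if $\PP(S)$ is semidefinite representable.

\begin{thm}\label{gap}
Let $S\subseteq\R^n$ coincide near $\bar x$ with $\{g_1\le0,\ g_2\le0\}$, where $g_1,g_2$ are $C^3$ functions that vanish at $\bar x$ and have linearly independent gradients there. On $T=\nabla g_1(\bar x)^\perp$ define
\[
Q(d)=\tfrac12d^\top\nabla^2g_1(\bar x)d,\qquad\theta(d)=-\nabla g_2(\bar x)^\top d.
\]
Assume that $Q$ is neither positive semidefinite nor a multiple of $\theta^2$. Then for every semidefinite representable $C\subseteq\PP(S)$ and every $\epsilon\in(0,1)$, there is a distance objective $f$ with $f\ge1$ on $S$ and $f-\epsilon\notin C$.

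In particular, every semidefinite relaxation of $S$ has a bound less than $\epsilon$ for some distance objective whose optimal value is at least $1$.
\end{thm}

Nothing is assumed about $S$ away from $\bar x$. For the rest of this section we suppose, for a contradiction, that $C$ and $\epsilon$ satisfy
\begin{equation}\label{contra}
f-\epsilon\in C\quad\text{for every distance objective $f$ with $f\ge1$ on $S$.}
\end{equation}

\subsection{Reduction to two model sets}
The following criterion is known \cite{GPT,Sch,Faw}. We include its short proof.

\begin{lem}\label{factor}
Let $C\subseteq\PP(\Omega)$ be semidefinite representable. Then there is a map $b:\Omega\to\R^r$ such that every $f\in C$ equals $b^\top Mb$ on $\Omega$ for some $M\succeq0$. If $\Omega$ is semialgebraic, $b$ can be chosen semialgebraic. Conversely, for any map $b:\Omega\to\R^r$, the quadratic functions of this form make up a semidefinite representable subset of $\PP(\Omega)$.
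\end{lem}
\begin{proof}
Write $C=\{f_Y:Y\in\mathcal L,\ Y\succeq0\}$, where $\mathcal L$ is an affine space of matrices and $Y\mapsto f_Y$ is affine. After passing to a face of the semidefinite cone, we may assume that $\mathcal L$ contains a positive definite matrix. For each $x\in\Omega$, SDP duality gives $B(x)\succeq0$ and $\beta(x)\ge0$ with $f_Y(x)=B(x)\bullet Y+\beta(x)$ for all $Y\in\mathcal L$. Let $b(x)$ list the entries of $B(x)^{1/2}$ and the number $\beta(x)^{1/2}$. If $\Omega$ is semialgebraic, $B$ and $\beta$ can be selected semialgebraically \cite{BCR}. For the converse, the identity $f=b^\top Mb$ on $\Omega$ defines a linear subspace of pairs $(f,M)$.
\end{proof}

We use two models in $\R^3$ with coordinates $(t,y,z)$. Each has a slack function $w$ and a weight $\kappa$:
\[
\text{Model A:}\quad w=y^2-z,\ \ \kappa=2;\qquad\qquad\text{Model B:}\quad w=z-ty,\ \ \kappa=1.
\]
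Let $\Omega=\{t>0,\ w>0\}$. Let $\mathcal F$ be the set of distance objectives on $\R^3$ that are greater than $1$ on $\{t\ge0,\ w\ge0\}$.

\begin{lem}\label{model}
For one of the two models there is a semialgebraic map $b:\Omega\to\R^r$ such that, for every $f\in\mathcal F$, we have $f-\epsilon=b^\top Mb$ on $\Omega$ for some $M\succeq0$.
\end{lem}
\begin{proof}
Choose $e_3$ with $\nabla g_1(\bar x)^\top e_3=1$ and $\nabla g_2(\bar x)^\top e_3=0$. In each case below we choose $e_1,e_2\in T$ with $\theta(e_1)=1$ and $\theta(e_2)=0$. The columns of $E$ complete $e_2$ to a basis of $\ker\theta\subseteq T$, and $\xi\in\R^{n-3}$.

\emph{Case A: $Q$ is negative semidefinite.} As $Q$ is not a multiple of $\theta^2$, it does not vanish on $\ker\theta$. Take $Q(e_2)=-1$ and put
\[
\Theta_\delta(t,y,z,\xi)=\bar x+\delta^{3/2}te_1+\delta ye_2+\delta^2ze_3+\delta^2E\xi.
\]
By Taylor's theorem, $\delta^{-2}g_1\circ\Theta_\delta\to z-y^2$ and $\delta^{-3/2}g_2\circ\Theta_\delta\to-t$ as $\delta\downarrow0$.

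\emph{Case B: $Q$ is indefinite.} The zeros of $Q$ outside its kernel span $T$, so we can take $e_1$ among them. The linear form $Q(e_1,\cdot)$ is nonzero and vanishes at $e_1$, so it is not a multiple of $\theta$. Take $2Q(e_1,e_2)=1$ and put
\[
\Theta_\delta(t,y,z,\xi)=\bar x+\delta te_1+\delta^{3/2}ye_2-\delta^{5/2}ze_3+\delta^2E\xi.
\]
Then $\delta^{-5/2}g_1\circ\Theta_\delta\to ty-z$ and $\delta^{-1}g_2\circ\Theta_\delta\to-t$.

In both cases the limits are $-w$ and $-t$, and convergence is uniform on compact sets. This has two consequences. First, each $v\in\Omega$ belongs to $\Omega_\delta=\{v\in\Omega:\Theta_\delta(v,0)\in S\}$ for all small $\delta$. Second, let $f\in\mathcal F$ and $\tilde f(v,\xi)=f(v)+\norm{\xi}^2$. The compact set $\{\tilde f\le1\}$ misses $\{t\ge0,\ w\ge0\}$, so its image under $\Theta_\delta$ misses $S$ for all small $\delta$. By (\ref{contra}), $\tilde f\circ\Theta_\delta^{-1}-\epsilon\in C$.

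Apply Lemma \ref{factor} to $C$ and $S$, and compose with $\Theta_\delta(\cdot,0)$. We obtain spaces $U_\delta$ of functions on $\Omega_\delta$, of dimension at most a fixed number $r$, with the following property. For each $f\in\mathcal F$ and all small $\delta$, the function $f-\epsilon$ is a sum of $r$ squares of elements of $U_\delta$. Each of these elements $\phi$ satisfies $\phi^2\le f$, so
\[
\norm{\phi}_\delta:=\sup_{v\in\Omega_\delta}\frac{|\phi(v)|}{1+\norm{v}}\le c_f,
\]
with $c_f$ independent of $\delta$.

Replace $U_\delta$ by its subspace of elements of finite norm. Choose an Auerbach basis $b_\delta$ of this space, that is, a basis of unit vectors whose coordinate functionals have norm one. Pad it with zeros to length $r$. Then $f-\epsilon=b_\delta^\top M_\delta b_\delta$ on $\Omega_\delta$, where $M_\delta\succeq0$ has entries bounded by $rc_f^2$, and the entries of $b_\delta(v)$ are bounded by $1+\norm v$.

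Take pointwise limits along one fixed free ultrafilter on $\delta=1,\frac12,\frac13,\dots$. This gives a single map $b_0:\Omega\to\R^r$ that represents $f-\epsilon$ for all $f\in\mathcal F$. By the converse part of Lemma \ref{factor}, these functions lie in a semidefinite representable subset of $\PP(\Omega)$. The direct part then supplies a semialgebraic map $b$.
\end{proof}

\subsection{Multipliers in a finite dimensional space}
We need Puiseux's theorem with parameters \cite{Paw} in the following form. Let $\phi(t,y,w)$ be semialgebraic on $\{t>0,\ w>0\}$. Then there are positive integers $k,m$ and a semialgebraic set $\Sigma\subseteq\R^2$ of dimension at most one such that $\omega^m\phi(t,y,\omega^k)$, defined for $\omega>0$, extends analytically near each point $(t,y,0)$ with $t>0$ and $(t,y)\notin\Sigma$. This also follows by applying the Abhyankar--Jung theorem \cite{PR} to a squarefree polynomial equation for $\phi$. The coefficients of the resulting expansions are semialgebraic in $(t,y)$, since they are obtained by taking limits and derivatives.

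\begin{lem}\label{mult}
There are an interval $I=(0,t_0)$ and a finite dimensional space $V$ of semialgebraic functions on $I$ with the following property. For each $f\in\mathcal F$ and each $s>0$, some $\lambda_s\in V$ satisfies
\begin{equation}\label{slice}
f(t/s,y,z)-\epsilon\ \ge\ \lambda_s(t)\,w(t/s,y,z)\qquad\text{for all }t\in I,\ (y,z)\in\R^2.
\end{equation}
In Model A we can take $\lambda_s\ge0$.
\end{lem}
\begin{proof}
We use $(t,y,w)$ as coordinates and write $F(t,y,w)$ for $f-\epsilon$.

\emph{Step 1: leading terms.} Apply Puiseux's theorem to the components of the map $b$ from Lemma \ref{model}. Choose $y_0$ such that the line $y=y_0$ meets the exceptional sets in finitely many points. Choose $I$ so that $I\times\{y_0\}$ avoids them. Each function $\phi$ in the span of the components of $b$ has an expansion
\[
\phi(t,y_0+Y,W)=\sum_{i\ge0,\ j\ge-m}c_{ij}(t)Y^iW^{j/k},
\]
which for each $t\in I$ converges for small $|Y|$ and small $W>0$. Give $Y^iW^{j/k}$ the weight $i+\kappa j/k$. The order of $\phi$ is the least weight with $c_{ij}\not\equiv0$ on $I$. The leading part of $\phi$ is the finite sum of the terms of that weight.

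Work modulo the functions whose expansion is zero, and choose a basis $\phi_1,\dots,\phi_{r'}$ adapted to the filtration by order. Let $o_l$ be the order of $\phi_l$ and $\psi_l$ its leading part. The $\psi_l$ are linearly independent, and as $\delta\downarrow0$,
\begin{equation}\label{lead}
\delta^{-o_l}\phi_l(t,y_0+\delta Y,\delta^\kappa W)\to\psi_l(t,Y,W)\qquad(t\in I,\ Y\in\R,\ W>0).
\end{equation}

\emph{Step 2: rescaling.} Consider the map
\[
\Psi(t,y,w)=\Big(\frac ts,\ \frac{y-y_0}{\delta},\ \frac{w}{\delta^\kappa s^{2-\kappa}}\Big).
\]
It sends $z$ to $(z-2y_0y+y_0^2)/\delta^2$ in Model A and to $(z-y_0t)/(\delta s)$ in Model B. So it is an invertible affine map in the coordinates $(t,y,z)$, and it preserves the model set. Hence $f\circ\Psi\in\mathcal F$.

Apply Lemma \ref{model} to $f\circ\Psi$ and evaluate at $(t,y_0+\delta Y,\delta^\kappa W)$. This writes $F(t/s,Y,W/s^{2-\kappa})$ as a quadratic form, with a matrix $M_\delta\succeq0$, in the left-hand sides of (\ref{lead}). The identity holds at each fixed point for all small $\delta$, because the functions with zero expansion then vanish there. Evaluating at finitely many points where the vectors $(\psi_l)_l$ span $\R^{r'}$ shows that $M_\delta$ stays bounded. Passing to a convergent subsequence gives
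\begin{equation}\label{sos}
F(t/s,Y,W/s^{2-\kappa})=\sum_lr_l(t,Y,W)^2\qquad(t\in I,\ Y\in\R,\ W>0),
\end{equation}
where each $r_l$ is a linear combination of $\psi_1,\dots,\psi_{r'}$.

Let $V$ be the span of the pairwise products of the finitely many coefficients $c_{ij}(t)$ that occur in the $\psi_l$. It does not depend on $f$ or $s$.

\emph{Step 3: the shape of the squares.} Fix $t\in I$. The $z$-coordinate of the point $(t/s,Y,W/s^{2-\kappa})$ is $\zeta=Y^2-W$ in Model A and $\zeta=(W+tY)/s$ in Model B. Since $f$ is quadratic, (\ref{sos}) gives
\begin{equation}\label{growth}
|r_l|\le{\rm const}\cdot(1+|Y|+|\zeta|).
\end{equation}
Letting $W\downarrow0$ shows that $r_l$ has no negative powers of $W$. Replacing $(Y,W)$ by $(RY,R^\kappa W)$ and letting $R\to\infty$ shows that all its terms have weight at most $\kappa$. We claim that
\[
r_l=r_l'+\Delta_l(W),
\]
where $r_l'$ is affine in $(Y,\zeta)$ and all exponents in $\Delta_l$ lie strictly between $0$ and $1$.

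In Model B this follows directly from the weight bound. In Model A the weight bound gives $r_l=\alpha\zeta+Y\beta(W)+\gamma(W)$ with a constant $\alpha$. Put $Y=\pm\sqrt W$, so that $\zeta=0$. By (\ref{growth}), both $\sqrt W\beta(W)$ and $\gamma(W)$ are $O(1+\sqrt W)$. Hence $\beta$ is constant and the exponents in $\gamma$ lie in $[0,\frac12]$. This proves the claim.

\emph{Step 4: the multiplier.} By (\ref{sos}),
\[
F(t/s,Y,W/s^{2-\kappa})-\sum_lr_l'^2=2\sum_lr_l'\Delta_l+\sum_l\Delta_l^2.
\]
The left side is a polynomial in $(Y,W)$. On the right, the first sum has only noninteger powers of $W$, and the only integer power in the second sum is $W^1$. So both sides equal $\mu(t)W$, where $\mu(t)$ is the coefficient of $W$ in $\sum_l\Delta_l^2$. Thus $\mu\in V$. In Model A, $\mu$ is the sum of the squared coefficients of $W^{1/2}$, so $\mu\ge0$.

The polynomial identity $F-\mu W=\sum_lr_l'^2$ also holds for $W\le0$. This is (\ref{slice}) with $\lambda_s=s^{2-\kappa}\mu$.
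\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Put $\eta=\epsilon/10$. Define the line $t\mapsto(t,\hat y(t),\hat z)$ by
\[
\hat y(t)=t-1,\ \ \hat z=1+\eta\quad\text{(Model A)},\qquad\qquad\hat y(t)=2-t,\ \ \hat z=-\eta\quad\text{(Model B)}.
\]
In both models $w=t^2-2t-\eta$ on this line, so $w\le-\eta$ on it for $0\le t\le1$. Hence for large $K$ the distance objective
\[
f=t^2+K(y-\hat y(t))^2+K(z-\hat z)^2
\]
belongs to $\mathcal F$. Fix such a $K$, and take the functions $\lambda_s$ from Lemma \ref{mult}. Write $\tau=t/s$.

The $\lambda_s$ are bounded on $I$ uniformly in $s$. In Model A we have $\lambda_s\ge0$, and we use (\ref{slice}) at $(y,z)=(\tau+1,0)$, where $w=(\tau+1)^2$. In Model B we use it at $(y,z)=\pm(-\tau,1)$, where $w=\pm(1+\tau^2)$. At all these points $f=O(1+\tau^2)$, which gives the bound.

On the line, (\ref{slice}) reads $\tau^2-\epsilon\ge\lambda_s(s\tau)(\tau^2-2\tau-\eta)$. Taking $\tau=\eta$ and $\tau=5$, we obtain for all small $s$
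\begin{equation}\label{jump}
\lambda_s(\eta s)\ge\frac{10\eta-\eta^2}{3\eta-\eta^2}>3,\qquad\lambda_s(5s)\le\frac{25}{15-\eta}<2.
\end{equation}
The bounded functions in $V$ form a finite dimensional normed space under the supremum norm. So the $\lambda_s$ have uniformly bounded coordinates in a fixed basis of that space. Each basis function is bounded and semialgebraic, and therefore has a finite limit as $t\downarrow0$. It follows that $\lambda_s(\eta s)-\lambda_s(5s)\to0$ as $s\downarrow0$. This contradicts (\ref{jump}), so (\ref{contra}) is false.
\end{proof}

\section{Characterization of exact semidefinite relaxations}
We first compute the form $Q$ of Theorem \ref{gap} for a quadratic constraint. Let the form $q$ have $\pi$ positive and $\nu$ negative eigenvalues, and let $q(\bar z)=0$ with $\bar z\notin\ker q$. Write $\bar z^\perp=\{z:q(\bar z,z)=0\}$. In any affine chart through $\bar z$, the tangent space $T$ is identified with $\bar z^\perp/\R\bar z$, and $Q$ is the form induced by $q$. Splitting off a hyperbolic plane containing $\bar z$ shows that
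\begin{equation}\label{inertia}
Q\text{ has $\pi-1$ positive and $\nu-1$ negative eigenvalues.}
\end{equation}
Theorem \ref{gap} therefore has the following consequence, which covers both sets in (\ref{examples}).

\begin{cor}\label{poly}
Consider the GTRS with any finite number of additional linear inequalities. Suppose that the form $q$ in (\ref{hom}) has rank at least four and at least two negative eigenvalues. Suppose that at some feasible point the active constraints are $f_2\le0$ and exactly one linear inequality, with linearly independent gradients. Then no semidefinite relaxation of the feasible set has a finite approximation ratio on distance objectives.
\end{cor}

\subsection{One linear constraint}
Convex $f_2$ is treated in \cite{SZ}. The next theorem settles nonconvex $f_2$. Its rank assumption says that the two constraints together depend on at least three variables.

\begin{thm}\label{class}
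Assume that $Q_2\not\succeq0$ and ${\rm rank}\,[Q_2,\ b_2,\ a]\ge3$. The feasible set of ${\rm(P)}$ has an exact semidefinite relaxation if and only if one of the following holds.
\begin{enumerate}
\item The form $q$ in (\ref{hom}) has exactly one negative eigenvalue.
\item $Q_2\preceq0$, and $f_2\le0$ on the whole hyperplane $\{\ell=0\}$.
\end{enumerate}
\end{thm}
\begin{proof}
As in the proof of Theorem \ref{reform}, we must decide whether $\PP(Z)$ is semidefinite representable. Condition 2 says that $q\le0$ on $H_1\cup H_2$. The rank assumption says that $\ker q\cap H_1\cap H_2$ has codimension at least four.

\emph{Necessity.} Suppose both conditions fail. Then $\nu\ge2$, so $q$ takes negative values on every hyperplane. Hence $q$ is indefinite on some $H_i$. If $q$ has rank three, the rank assumption gives an $H_i$ that does not contain $\ker q$. The restriction of $q$ to this $H_i$ has the same $\pi$ and $\nu$ as $q$, so it is indefinite, and we use this index $i$. Let $j$ be the other index.

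The zeros of $q|_{H_i}$ outside its kernel span $H_i$. Choose such a zero $\bar z$ with $u_j(\bar z)=1$. In the chart $\{u_j=1\}$, the set $Z$ is given by $q\le0$ and $u_i\ge0$. Both constraints are active at $\bar z$, with independent gradients. By (\ref{inertia}), $Q$ is not positive semidefinite. If $Q$ were a multiple of $u_i^2$, then $q$ would have rank three and $\ker q\subseteq H_i$, which we have excluded.

If $\PP(Z)$ were semidefinite representable, Theorem \ref{gap} would give a distance objective $f$ on the chart with $f\ge1$ on its intersection with $Z$, and $f-\frac12\notin\PP(Z)$. But the homogenization of $f-\frac12$ is nonnegative on $Z\setminus H_j$, and it is nonnegative on $H_j$ by convexity. This is a contradiction.

\emph{Sufficiency of condition 1.} Write $q=\norm{Lz}^2-m(z)^2$ with a matrix $L$ and a linear form $m$, and put $K=\{\norm{Lz}\le m(z)\}$. This cone has nonempty interior. Let $\W_+=\{u_1\ge0,\ u_2\ge0\}$. Up to sign, $Z$ is the union of $K\cap\W_+$ and $(-K)\cap\W_+$.

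We construct a semidefinite representable cone $C_K$ of forms nonnegative on $K\cap\W_+$ that contains every form positive on $Z\setminus\{0\}$. The same construction applies to $-K$, and $\PP(Z)$ is then the closure of $C_K\cap C_{-K}$.

If the interiors of $K$ and $\W_+$ are disjoint, then $K\cap\W_+\subseteq H_1\cup H_2$. We take $C_K=\PP(Z\cap H_1)\cap\PP(Z\cap H_2)$. Each of these two cones is semidefinite representable, because either the S-lemma applies on $H_i$ or $Z\cap H_i$ is a subspace.

Otherwise we use products of the kind introduced in \cite{SZ}:
\[
C_K=\{\sigma-\lambda q+\mu u_1u_2+u_1k_1+u_2k_2:\ \sigma\succeq0,\ \lambda,\mu\ge0,\ k_1,k_2\in K^*\}.
\]
Let $f>0$ on $Z\setminus\{0\}$, take (\ref{homcert}), and put $\varphi_i=f+\lambda_iq$. By symmetry assume $\lambda_1\le\lambda_2$. We have $\rho u_1\varphi_1+u_2\varphi_2\ge0$ on $\W_+$, and $\varphi_1\ge\varphi_2$ on $K$. Hence $\varphi_1\ge0$ on $K\cap\{u_1\ge0,\ u_2=1\}$. Also $\varphi_1\ge0$ on $H_2$ by (\ref{homcert}), so $\varphi_1$ is convex on $\{u_2=1\}$. Convex duality under Slater's condition gives $k\in K^*$ and $\mu\ge0$ with $\varphi_1-k-\mu u_1\ge0$ on $\{u_2=1\}$. Homogenizing shows that $f\in C_K$.

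\emph{Sufficiency of condition 2.} The projectively connected set $\{q>0\}$ misses $H_1\cup H_2$. So it is contained in $\{u_1u_2<0\}$ or is disjoint from it. Let $f\in\PP(Z)$. The projectively connected set $\{f<0\}$ lies in the union of these two open sets, and hence in one of them. By the S-lemma, $f+\lambda q\ge0$ or $f-\mu u_1u_2\ge0$ for some $\lambda,\mu\ge0$. Therefore $\PP(Z)=\{\sigma-\lambda q+\mu u_1u_2:\sigma\succeq0,\ \lambda,\mu\ge0\}$.
\end{proof}

In particular, when both conditions fail, no finite set of values of $\rho$ suffices in Theorem \ref{hull}.

\subsection{Any number of nonconvex quadratic constraints}
The Shor relaxation is known to be exact when constraint boundaries do not meet \cite{YAB,JY,AKW}. For nondegenerate nonconvex constraints, we show that this is the only case in which any semidefinite relaxation is exact.

\begin{thm}\label{dich}
Let $N\ge4$, and let $q_1,\dots,q_m$ be nonsingular quadratic forms on $\R^N$, each with at least two negative eigenvalues. Suppose that $Z=\{q_1\le0,\dots,q_m\le0\}\ne\{0\}$, and that the gradients of the active constraints are linearly independent at every nonzero point of $Z$. Then the following are equivalent.
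\begin{enumerate}
\item $\PP(Z)$ is semidefinite representable.
\item At most one constraint is active at each nonzero point of $Z$.
\item $\PP(Z)=\{\sigma-\sum_i\lambda_iq_i:\ \sigma\succeq0,\ \lambda\ge0\}$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly 3 implies 1. Suppose 2 fails. By linear independence, there is a nonzero point of $Z$ with exactly two active constraints. By (\ref{inertia}), the form $Q$ of either constraint has rank $N-2\ge2$ and a negative eigenvalue. Theorem \ref{gap}, applied in a chart as in the previous proof, shows that 1 fails.

For completeness we prove that 2 implies 3. We work in projective space. Let $f\in\PP(Z)$ take a negative value. The connected set $\{f<0\}$ lies in a component $D$ of the complement of $Z$. Take a boundary point of $D$. It lies in $Z$, and exactly one constraint $q_i$ is active there.

The projective quadric $\{q_i=0\}$ is connected, since $q_i$ has at least two negative eigenvalues. By 2, its intersection with $Z$ is open and closed in it, so the whole quadric lies in $Z$. Hence $\{q_i>0\}$ is open and closed in the complement of $Z$. It meets $D$, so it contains $D$. Thus $f\ge0$ on $\{q_i\le0\}$, and the S-lemma gives 3.
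\end{proof}

\section{Concluding remarks}
With one linear constraint, the GTRS keeps a form of hidden convexity. It has an exact S-lemma, and two convex quadratic functions determine its optimal value. Outside the two cases of Theorem \ref{class}, however, this convexity is not captured by any semidefinite relaxation of a feasible set involving three or more variables. When the linear constraint cuts a nondegenerate nonconvex boundary, even a finite approximation ratio is impossible. The two conclusions are compatible because the multipliers in (\ref{lmi}) also multiply the objective.

Our negative results concern relaxations that are fixed before the objective is chosen. They leave open whether an explicit certificate like (\ref{cert}) exists for two or more nonparallel linear constraints. They also do not apply to planar sets or to intersections of convex sets. Finally, it would be useful to compute the parameters in (\ref{cert}) from matrix-vector products alone, as is possible for the reformulation in \cite{JL}.

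\end{document}
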